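\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CAT}{\textup{CAT}}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\rad}{rad}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[The gap between $\Delta$-convergence and convergence]
{The gap between $\Delta$-convergence and convergence for a proximal-type algorithm in geodesic spaces with curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kimura and Kohsaka proved that a Mann-type proximal point algorithm is $\Delta$-convergent in admissible complete $\CAT(1)$ spaces. Under their hypotheses, we determine the supremum of the limiting distance from the iterates to their $\Delta$-limit. It is a metric invariant $\gamma$ of the space and does not depend on the parameters. For admissible closed convex subsets of Hilbert spheres, we prove the sharp bounds $2^{-1/2}\tan\chi\leq\tan\gamma\leq\tan\chi$, where $\chi$ is the Hausdorff measure of noncompactness. On such a set, their theorem can therefore be improved to metric convergence if and only if the set is compact.
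\end{abstract}

\maketitle

\section{Introduction}

Our purpose is to measure how far a $\Delta$-convergence theorem of Kimura and Kohsaka~\cite{KK} is from being a convergence theorem. We treat each admissible complete $\CAT(1)$ space and each allowed choice of parameters separately, and we obtain matching upper and lower bounds.

In a Hilbert space, the proximal point algorithm converges weakly to a minimizer of a proper lower semicontinuous convex function, provided that a minimizer exists and the step sizes are not summable~\cite{Rock,BL}. Using a function of Baillon~\cite{Bai}, G\"uler~\cite{Gul} showed that strong convergence can fail for bounded step sizes. Bauschke, Matou\v skov\'a, and Reich~\cite{BMR} derived another example from the work of Hundal~\cite{Hun}; see~\cite{BT} for recent examples of this type. Ba\v c\'ak~\cite{Bac13} proved $\Delta$-convergence in Hadamard spaces, where relaxed versions have since been studied for monotone vector fields as well~\cite{CK}.

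A $\CAT(1)$ space $X$ is called admissible if all its distances are less than $\pi/2$. Let $X$ be admissible and complete, and let $\Gamma_0(X)$ be the set of proper lower semicontinuous convex functions on $X$. For $f\in\Gamma_0(X)$ and $\lambda>0$, the resolvent
\[
 R_{\lambda f}x=\Argmin_{y\in X}\{\lambda f(y)+\tan d(y,x)\sin d(y,x)\}
\]
is a single-valued mapping of $X$ into itself~\cite[Theorem~4.2]{KK16}. We study the iteration
\begin{equation}\label{eq:mann}
 z_n=R_{\lambda_nf}x_n,\qquad x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)z_n\qquad(n\in\N),
\end{equation}
where $x_1\in X$, $\alpha_n\in[0,1]$, and $\lambda_n>0$.

\begin{theorem}[{\cite[Theorem~4.1 (ii)]{KK}}]\label{thm:KK}
Let $X$ be an admissible complete $\CAT(1)$ space and let $f\in\Gamma_0(X)$ have a minimizer. If
\begin{equation}\label{eq:par}
 \sup_n\alpha_n<1\quad\text{and}\quad\sum_{n=1}^\infty\lambda_n=\infty,
\end{equation}
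then $\{x_n\}$ and $\{z_n\}$ are $\Delta$-convergent to the same minimizer $x_\infty$ of $f$.
\end{theorem}

The case of Hilbert spheres is singled out in~\cite[Corollary~4.2]{KK}. To obtain convergence in the metric, Kimura and Kohsaka pass to a different algorithm, of Halpern type. This raises the question of how large $\lim_nd(x_n,x_\infty)$ can be for~\eqref{eq:mann} in a given space, and whether good parameters can reduce it.

The examples cited above do not answer this question. They live in particular subsets of a Hilbert space, and they do not transfer directly to spheres, where a linear functional is strictly concave wherever it is positive. We know of no earlier example of nonconvergence on a Hilbert sphere.

In Section~\ref{sec:res} we define a number $\gamma(X)$ in terms of the metric of $X$ alone. Our three main results are as follows.
\begin{itemize}
\item For every admissible complete $\CAT(1)$ space and all parameters satisfying~\eqref{eq:par}, the supremum of $\lim_nd(x_n,x_\infty)$ over $f$ and $x_1$ equals $\gamma(X)$. Lipschitz functions suffice, and the step sizes may grow arbitrarily fast (Theorem~\ref{thm:gap}).
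\item For every admissible closed convex subset $X$ of a Hilbert sphere,
\[
 \frac1{\sqrt2}\tan\chi(X)\leq\tan\gamma(X)\leq\tan\chi(X),
\]
where $\chi(X)$ is the Hausdorff measure of noncompactness (Theorem~\ref{thm:sphere}).
\item Every pair of values allowed by these inequalities with $0<\chi(X)<\pi/2$ occurs (Theorem~\ref{thm:sharp}).
\end{itemize}
In particular, on every noncompact admissible closed convex subset of a Hilbert sphere, convergence fails for some Lipschitz convex function with a unique minimizer (Corollary~\ref{cor:sphere}).

Three earlier ideas enter the proofs. The definition of $\gamma$ is a summable relaxation of self-contractedness~\cite{DLS}, whose relation to proximal sequences and gradient curves is studied in~\cite{DDDL,DL,Oht}. The convex functions in Lemma~\ref{lem:convex} are modeled on those of Kendall~\cite{Ken}, which Yokota~\cite{Yok} extended to $\CAT(1)$ spaces. A path that turns successively through infinitely many orthogonal directions is the basis of the examples in~\cite{Bai,Hun}.

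Section~\ref{sec:pre} collects the tools. Section~\ref{sec:res} gives the upper bound, and Section~\ref{sec:lower} gives the matching construction. Section~\ref{sec:sphere} is devoted to Hilbert spheres, and Section~\ref{sec:kappa} records the version for $\CAT(\kappa)$ spaces.

\section{Preliminaries}\label{sec:pre}

Unless stated otherwise, $X$ is a nonempty admissible complete $\CAT(1)$ space. The point $\alpha x\oplus(1-\alpha)z$ lies on the geodesic segment $[x,z]$ at distance $(1-\alpha)d(x,z)$ from $x$.

The asymptotic radius of a sequence $\{w_j\}$ in $X$ is
\[
 \rad\{w_j\}=\inf_{y\in X}\limsup_{j\to\infty}d(y,w_j).
\]
The points attaining this infimum form its asymptotic center. The sequence is spherically bounded if $\rad\{w_j\}<\pi/2$. It is $\Delta$-convergent to $p$ if every subsequence has asymptotic center $\{p\}$. We write $\omega_\Delta\{w_j\}$ for the set of $\Delta$-limits of its subsequences.

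\begin{lemma}\label{lem:delta}
Let $\{w_j\}$ be spherically bounded.
\begin{enumerate}
\item[(i)] The set $\omega_\Delta\{w_j\}$ is nonempty \textup{\cite[Corollary~4.4]{EF}}.
\item[(ii)] Every closed convex set containing $\{w_j\}$ contains $\omega_\Delta\{w_j\}$ \textup{(\cite[Lemma~3.1]{KK16}, applied to its indicator function)}.
\item[(iii)] If $\lim_jd(y,w_j)$ exists for all $y\in\omega_\Delta\{w_j\}$, then $\{w_j\}$ is $\Delta$-convergent \textup{\cite[Proposition~3.1]{KSY}}.
\end{enumerate}
\end{lemma}

Let $\chi(X)$ be the infimum of all $\rho>0$ such that finitely many closed balls of $X$ of radius $\rho$ cover $X$. Then $\chi(X)\leq\pi/2$, and $\chi(X)=0$ exactly when $X$ is compact. Given such a cover, every sequence has a subsequence in one of the balls. Hence
\begin{equation}\label{eq:chi}
 \lim_{j\to\infty}d(w_j,p)\leq\chi(X)
\end{equation}
whenever $\{w_j\}$ is $\Delta$-convergent to $p$ and the limit exists.

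\begin{lemma}\label{lem:ineq}
Let $x\neq z$, $\delta=d(x,z)$, $\alpha\in[0,1]$, and $p=\alpha x\oplus(1-\alpha)z$. Put
\[
 s=\frac{\sin\alpha\delta}{\sin\delta}\in[\alpha,1],\qquad
 t=\frac{\sin(1-\alpha)\delta}{\sin\delta}\in[1-\alpha,1].
\]
For all $w,y,y'\in X$ and every nonempty closed convex set $K\subset X$,
\begin{gather}
 \cos d(p,w)\geq s\cos d(x,w)+t\cos d(z,w),\label{eq:cos}\\
 \sin d(p,K)\leq s\sin d(x,K)+t\sin d(z,K),\label{eq:sin}\\
 \cos d(y,x)-\cos d(y,z)\leq\cos d(y',x)-\cos d(y',z)+\delta\,d(y,y').\label{eq:quad}
\end{gather}
In particular, $\cos d(\cdot,w)$ is concave.
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:cos} is~\cite[Corollary~2.2]{KS}. For the other two, embed $X$ at radius $1$ in its Euclidean cone, which is a $\CAT(0)$ space~\cite[Theorem~II.3.14]{BH}. On $X$, the cone metric $D$ satisfies $D^2=2-2\cos d$ and $D\leq d$.

The cone over $K$ is convex, so the distance to it is convex and positively homogeneous. This distance equals $\sin d(\cdot,K)$ on $X$. The cone over $[x,z]$ is a flat sector in which $p=sx+tz$, and~\eqref{eq:sin} follows.

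Finally, \eqref{eq:quad} follows from the $\CAT(0)$ quadruple inequality~\cite[Section~1.2]{Bac14}
\[
 D(y,z)^2+D(y',x)^2\leq D(y,x)^2+D(y',z)^2+2D(x,z)D(y,y').\qedhere
\]
\end{proof}

\section{Resolvents and almost self-contracted sequences}\label{sec:res}

For a sequence $\{w_j\}$ in $X$, let $K_j$ be the closed convex hull of $\{w_m:m\geq j\}$, and put
\begin{equation}\label{eq:eps}
 \varepsilon_j=\sup_{y\in K_j}\bigl(\cos d(y,w_j)-\cos d(y,w_{j+1})\bigr),\qquad F=\bigcap_{j=1}^\infty K_j.
\end{equation}
Taking $y=w_j$ shows that $\varepsilon_j\geq1-\cos d(w_j,w_{j+1})\geq0$.

We call $\{w_j\}$ \emph{almost self-contracted} if it is spherically bounded and $\sum_j\varepsilon_j<\infty$. Constant sequences have this property. We define
\[
 \gamma(X)=\sup\bigl\{\rad\{w_j\}:\{w_j\}\text{ is almost self-contracted in }X\bigr\}.
\]

\begin{lemma}\label{lem:asc}
Let $\{w_j\}$ be almost self-contracted. Then $d(w_j,w_{j+1})\to0$, the sequence is $\Delta$-convergent to some $p\in F$, and $d(w_j,p)\to\rad\{w_j\}$. Moreover,
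\begin{equation}\label{eq:far}
 \cos d(y,w_j)\leq\cos(\rad\{w_i\})+\sum_{i\geq j}\varepsilon_i\qquad(y\in F,\ j\in\N).
\end{equation}
Consequently, $\gamma(X)\leq\chi(X)$.
\end{lemma}

\begin{proof}
The first assertion follows from $\varepsilon_j\to0$. For $y\in F$, the bounded sequence $\cos d(y,w_j)-\sum_{i\geq j}\varepsilon_i$ is nondecreasing. Thus $\lim_jd(y,w_j)$ exists. This limit is at least $\rad\{w_j\}$, which gives~\eqref{eq:far}.

By Lemma~\ref{lem:delta}, we have $\emptyset\neq\omega_\Delta\{w_j\}\subset F$, and $\{w_j\}$ is $\Delta$-convergent to some $p\in F$. As $p$ is the asymptotic center, $\lim_jd(w_j,p)=\rad\{w_j\}$. The last assertion follows from~\eqref{eq:chi}.
\end{proof}

The next lemma is a form of~\cite[Lemma~3.1]{KK17}. We prove it because we need it for points $w$ that are not minimizers.

\begin{lemma}\label{lem:res}
Let $f\in\Gamma_0(X)$, $\lambda>0$, $x\in X$, $z=R_{\lambda f}x$, and $C=\cos d(x,z)$. If $f(w)<\infty$, then there is $\mu\in[C^2/\pi,1]$ such that
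\[
 C\cos d(z,w)-\cos d(x,w)\geq\mu\lambda\bigl(f(z)-f(w)\bigr).
\]
In particular, $f(w)\leq f(z)$ implies $d(z,w)\leq d(x,w)$.
\end{lemma}

\begin{proof}
We may assume that $l=d(z,w)>0$. The point $z$ minimizes $\lambda f+\Phi(\cos d(\cdot,x))$, where $\Phi(c)=1/c-c$ is decreasing. Let $y_t\in[z,w]$ be at distance $t$ from $z$. By~\eqref{eq:cos},
\[
 \cos d(y_t,x)\geq c(t):=\frac{C\sin(l-t)+\cos d(x,w)\sin t}{\sin l}.
\]
Comparing $z$ with $y_t$ and using the convexity of $f$, we get
\[
 0\leq\frac tl\lambda\bigl(f(w)-f(z)\bigr)+\Phi(c(t))-\Phi(C).
\]
Dividing by $t$ and letting $t\downarrow0$ gives the assertion with
\[
 \mu=\frac{\sin l}{l\,|\Phi'(C)|}=\frac{\sin l}{l}\cdot\frac{C^2}{1+C^2}.\qedhere
\]
\end{proof}

For sequences generated by~\eqref{eq:mann}, we write $\beta_n=1-\alpha_n$ and $\delta_n=d(x_n,z_n)$. Condition~\eqref{eq:par} is not needed in the rest of this section.

\begin{lemma}\label{lem:orbit}
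Suppose that $f\in\Gamma_0(X)$ attains its minimum $0$ at $u$, and put $c=\cos d(x_1,u)$. Then $\cos d(x_n,u)\geq c$ for all $n$, and
\begin{equation}\label{eq:energy}
 \sum_{n=1}^\infty\beta_n\bigl(\delta_n^2+\lambda_nf(z_n)\bigr)\leq\frac\pi{c^2}.
\end{equation}
If $f(w)<\infty$, then
\begin{equation}\label{eq:fejer}
 \begin{split}
 \cos d(z_n,w)&\geq\cos d(x_n,w)-\lambda_nf(w),\\
 \cos d(x_{n+1},w)&\geq\cos d(x_n,w)-\beta_n\lambda_nf(w).
 \end{split}
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:res} and $f\geq0$ give the first inequality in~\eqref{eq:fejer}. The concavity of $\cos d(\cdot,w)$ gives the second. Taking $w=u$, we see that $\cos d(x_n,u)\geq c$.

Lemma~\ref{lem:res} also yields $\cos\delta_n\cos d(z_n,u)\geq\cos d(x_n,u)$, so both factors are at least $c$. Since $1-\cos t\geq t^2/\pi$ on $[0,\pi/2]$, the same lemma implies
\begin{align*}
 \cos d(z_n,u)-\cos d(x_n,u)
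 &\geq(1-\cos\delta_n)\cos d(z_n,u)+\frac{c^2}\pi\lambda_nf(z_n)\\
 &\geq\frac{c^2}\pi\bigl(\delta_n^2+\lambda_nf(z_n)\bigr).
\end{align*}
By concavity, $\beta_n$ times the left side is at most $\cos d(x_{n+1},u)-\cos d(x_n,u)$. Summing over $n$ proves~\eqref{eq:energy}.
\end{proof}

\begin{proposition}\label{prop:upper}
If $f\in\Gamma_0(X)$ has a minimizer, then every sequence $\{x_n\}$ generated by~\eqref{eq:mann} is almost self-contracted.
\end{proposition}

\begin{proof}
We may assume that $\min f=0$. Let $u$ and $c$ be as in Lemma~\ref{lem:orbit}, which shows that $\{x_n\}$ is spherically bounded. Define $K_n$ and $\varepsilon_n$ as in~\eqref{eq:eps} for this sequence. By~\eqref{eq:energy}, it suffices to prove that $\varepsilon_n\leq2\beta_n\delta_n^2/c$. Fix $n$. We may assume that $\delta_n>0$.

Put $L=\{y:f(y)\leq f(z_n)\}$. We first show that $d(x_{m+1},L)\leq d(x_m,L)$ for every $m$. If $z_m\in L$, this follows from~\eqref{eq:sin}. Otherwise, Lemma~\ref{lem:res} gives $d(z_m,w)\leq d(x_m,w)$ for all $w\in L$, and concavity gives $d(x_{m+1},w)\leq d(x_m,w)$. Since $z_n\in L$, we conclude that $d(x_m,L)\leq\delta_n$ for all $m\geq n$.

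The set
\[
 \{y\in X:c\sin d(y,L)\leq\delta_n\cos d(y,u)\}
\]
therefore contains $x_m$ for all $m\geq n$. It is closed, and it is convex by~\eqref{eq:cos} and~\eqref{eq:sin}. Hence it contains $K_n$.

Let $y\in K_n$. Then $d(y,L)\leq\pi\delta_n/(2c)$, so there is $y'\in L$ with $d(y,y')\leq2\delta_n/c$. Lemma~\ref{lem:res} gives $d(y',z_n)\leq d(y',x_n)$. By concavity and~\eqref{eq:quad},
\[
 \cos d(y,x_n)-\cos d(y,x_{n+1})\leq\beta_n\bigl(\cos d(y,x_n)-\cos d(y,z_n)\bigr)\leq\frac{2\beta_n\delta_n^2}c.\qedhere
\]
\end{proof}

\section{Nonconvergent proximal-type sequences}\label{sec:lower}

We now show that the algorithm can be made to follow a tail of any almost self-contracted sequence. The distance to a convex set need not be convex in $X$, so we first construct a substitute for it.

\begin{lemma}\label{lem:convex}
Let $o\in X$, $0<b\leq1/4$, and $q=2/b$. Let $K$ be a nonempty closed convex subset of $\{y:\cos d(y,o)\geq4b\}$. Then there is a convex function $\phi$ on $X$ that vanishes on $K$, satisfies
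\[
 \bigl(b\sin d(y,K)\bigr)^{q+1}\leq\phi(y)\leq1\qquad(y\in X),
\]
and is Lipschitz with a constant depending only on $b$.
\end{lemma}

\begin{proof}
Write $c=\cos d(\cdot,o)$ and $\ell=\sin d(\cdot,K)$, and set
\[
 \phi=\max\left\{4b-c,\ \frac{(b\ell)^{q+1}}{(\max\{c-b,b\})^q}\right\}.
\]
All properties except convexity are immediate. The second entry is at most $b$, so $\phi$ coincides with the convex function $4b-c$ on the open set $\{c<3b\}$. Convexity along a geodesic is a local property. It therefore suffices to show that the continuous function $g=\ell^{q+1}/(c-b)^q$ is midpoint convex on the open convex set $\{c>2b\}$.

Let $y,y'$ belong to this set, let $p$ be their midpoint, and put $\theta=\cos(d(y,y')/2)$. Then $\theta\in[1/2,1]$. Let $\bar\ell$ and $\bar m$ be the averages of the values of $\ell$ and of $c-b$ at $y$ and $y'$. By Lemma~\ref{lem:ineq} and $0<\bar m\leq1$,
\[
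 \ell(p)\leq\frac{\bar\ell}\theta,\qquad
 c(p)-b\geq\frac{\bar m+b}\theta-b\geq\frac{\bar m\,(1+b(1-\theta))}\theta.
\]
Bernoulli's inequality gives $\theta(1+b(1-\theta))^q\geq\theta(3-2\theta)\geq1$. Thus
\[
 g(p)\leq\frac{\bar\ell^{\,q+1}}{\bar m^q}\leq\frac{g(y)+g(y')}2,
\]
where the last step uses the convexity of $(s,m)\mapsto s^{q+1}/m^q$ on $[0,\infty[\,\times\,]0,\infty[$.
\end{proof}

We measure the progress of the algorithm by
\[
 \tau_n=\beta_n\min\{\lambda_n,1\},\qquad T_n=\sum_{k<n}\tau_k.
\]

\begin{proposition}\label{prop:lower}
Let $\{w_j\}$ be almost self-contracted, let $F$ be as in~\eqref{eq:eps}, and let $0<r<\rad\{w_j\}$. Let $\psi\colon[0,\infty[\,\to[1,\infty[$ be nondecreasing. Then there are a Lipschitz convex function $f\colon X\to\R$ with $\Argmin_Xf=F$ and a point $x_1\in X$ such that the sequences~\eqref{eq:mann} satisfy
\[
 d(x_n,F)\geq r\quad\text{and}\quad d(z_n,F)\geq r\qquad(n\in\N)
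\]
for all parameters with $\alpha_n\in[0,1]$ and $0<\lambda_n\leq\psi(T_n)$ for every $n$.
\end{proposition}

\begin{proof}
Put $\rho=\rad\{w_j\}$, and choose $\eta\in\,]0,1-\cos\rho[$ so small that
\begin{equation}\label{eq:eta}
 \arccos(\cos\rho+\eta)-\arccos(1-2\eta)\geq r.
\end{equation}
Discarding finitely many terms changes neither $\rho$ nor $F$. We may therefore assume that $\sum_j\varepsilon_j\leq\eta$. Choose $\eta_j>0$ with $5\sum_j\eta_j\leq\eta$.

We first define $f$. By spherical boundedness and admissibility, there are $o\in X$ and $b\in\,]0,1/4]$ such that $\cos d(w_j,o)\geq4b$ for all $j$. By concavity, the same bound holds on $K_1$. Put $q=2/b$, and let $\phi_j$ be the function given by Lemma~\ref{lem:convex} for $K_j$. Fix $u\in F$, and set
\[
 x_1=w_1,\qquad M=\frac\pi{\cos^2d(w_1,u)}.
\]
Start with $S_0=0$ and $a_1=1$. Given $S_{j-1}$ and $a_j$, choose $S_j>S_{j-1}+1$ such that
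\begin{equation}\label{eq:S}
 \frac M{S_j-S_{j-1}-1}\leq\min\bigl\{\eta_j^2,\ a_j(b\sin\eta_j)^{q+1}\bigr\}.
\end{equation}
Then choose $a_{j+1}\in\,]0,a_j/2]$ with $2a_{j+1}S_j\psi(S_j)\leq\eta_j$.

The function $f=\sum_ja_j\phi_j$ is nonnegative, convex, and Lipschitz, and its zero set is $F$. Since $\phi_i(w_j)=0$ for $i\leq j$, we have $f(w_j)\leq2a_{j+1}$. Hence
\begin{equation}\label{eq:small}
 S_j\psi(S_j)f(w_j)\leq\eta_j.
\end{equation}

Now take any parameters as in the statement. We next find times at which $x_n$ is close to $K_j$. By~\eqref{eq:energy},
\[
 \sum_n\tau_n\bigl(\delta_n^2+f(z_n)\bigr)\leq M.
\]
Put $n_0=1$. If $T_n<S_j$ for all $n$, put $n_j=\infty$. Otherwise, since $\tau_n\leq1$, the sum of $\tau_n$ over the indices with $S_{j-1}\leq T_n<S_j$ is at least $S_j-S_{j-1}-1$. At one of these indices, which we call $n_j$, the quantity $\delta_n^2+f(z_n)$ is at most the left side of~\eqref{eq:S}.

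For this index we have $\delta_{n_j}\leq\eta_j$. Since $f\geq a_j\phi_j$, we also have $d(z_{n_j},K_j)\leq\eta_j$. Thus $d(x_{n_j},K_j)\leq2\eta_j$. The function $\cos d(\cdot,w_j)-\cos d(\cdot,w_{j+1})$ is $2$-Lipschitz and is at most $\varepsilon_j$ on $K_j$. Therefore
\begin{equation}\label{eq:switch}
 \cos d(x_{n_j},w_{j+1})\geq\cos d(x_{n_j},w_j)-\varepsilon_j-4\eta_j.
\end{equation}

We finally estimate the loss between these times. The finite terms among $n_1,n_2,\dots$ are strictly increasing, so each $n\in\N$ satisfies $n_{j-1}\leq n\leq n_j$ for some $j$. For such $n$ and $j$, we have $T_n<S_j$ and $\lambda_k\leq\psi(S_j)$ for all $k\leq n$. Consequently,
\[
 \sum_{k<n}\beta_k\lambda_k=\sum_{k<n}\tau_k\max\{\lambda_k,1\}\leq S_j\psi(S_j).
\]
By~\eqref{eq:fejer}, \eqref{eq:small}, and $S_j\geq1$,
\begin{equation}\label{eq:between}
 \begin{split}
 \cos d(x_n,w_j)&\geq\cos d(x_{n_{j-1}},w_j)-\eta_j,\\
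 \cos d(z_n,w_j)&\geq\cos d(x_n,w_j)-\eta_j.
 \end{split}
\end{equation}
Starting from $\cos d(x_1,w_1)=1$ and applying~\eqref{eq:between} and~\eqref{eq:switch} alternately, we obtain
\[
 \min\{\cos d(x_n,w_j),\cos d(z_n,w_j)\}\geq1-\sum_{i\leq j}(\varepsilon_i+5\eta_i)\geq1-2\eta.
\]
On the other hand, \eqref{eq:far} gives $d(w_j,F)\geq\arccos(\cos\rho+\eta)$. The triangle inequality and~\eqref{eq:eta} complete the proof.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thm:gap}
Let $X$ be an admissible complete $\CAT(1)$ space, and let $\{\alpha_n\}$ and $\{\lambda_n\}$ satisfy~\eqref{eq:par}.
\begin{enumerate}
\item[(i)] If $f\in\Gamma_0(X)$ has a minimizer and $x_1\in X$, then $\lim_nd(x_n,x_\infty)$ exists and is at most $\gamma(X)$.
\item[(ii)] If $0<r<\gamma(X)$, then there are a Lipschitz convex function $f\colon X\to\R$ having a minimizer and a point $x_1\in X$ such that every $x_n$ and every $z_n$ is at distance at least $r$ from $\Argmin_Xf$.
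\item[(iii)] Given $r$ as in \textup{(ii)} and $\Lambda>0$, one pair $(f,x_1)$ has the property in \textup{(ii)} simultaneously for all sequences $\{\alpha_n\}$ in $[0,1]$ and $\{\lambda_n\}$ in $]0,\Lambda]$.
\end{enumerate}
In particular, the supremum of $\lim_nd(x_n,x_\infty)$ over all $f$ and $x_1$ as in \textup{(i)} equals $\gamma(X)$.
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:upper} and Lemma~\ref{lem:asc}.

For (ii) and (iii), take an almost self-contracted sequence with asymptotic radius greater than $r$. Condition~\eqref{eq:par} implies $T_n\to\infty$. Hence
\[
 \psi(t)=\max\bigl(\{1\}\cup\{\lambda_n:T_n\leq t\}\bigr)
\]
is finite and nondecreasing, and $\lambda_n\leq\psi(T_n)$. Proposition~\ref{prop:lower} now gives (ii). The constant function $\psi=\max\{1,\Lambda\}$ gives (iii).

The last assertion follows because $x_\infty\in\Argmin_Xf$ by Theorem~\ref{thm:KK}.
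\end{proof}

Combining this theorem with Lemma~\ref{lem:asc}, we obtain a description of the spaces in which Theorem~\ref{thm:KK} can be improved.

\begin{corollary}\label{cor:char}
For an admissible complete $\CAT(1)$ space $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] For some parameters satisfying~\eqref{eq:par}, $\{x_n\}$ converges for every $x_1$ and every Lipschitz convex function having a minimizer.
\item[(b)] For all parameters satisfying~\eqref{eq:par}, $\{x_n\}$ converges for every $x_1$ and every $f\in\Gamma_0(X)$ having a minimizer.
\item[(c)] Every almost self-contracted sequence in $X$ converges, that is, $\gamma(X)=0$.
\end{enumerate}
\end{corollary}

\section{Results in Hilbert spheres}\label{sec:sphere}

Let $S_H$ be the unit sphere of a real Hilbert space $H$, with the metric $d(x,y)=\arccos\ip xy$. In this section, $X$ is a nonempty admissible closed convex subset of $S_H$. The cone $\hat X=\{ty:t\geq0,\ y\in X\}$ is closed and convex, hence weakly closed. For each $e\in H$, the set $\{y\in X:\ip ye\leq0\}$ is closed and convex.

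\begin{lemma}\label{lem:weak}
Let $p\in X$ and $0\leq r<\pi/2$. A sequence $\{w_j\}$ in $X$ is $\Delta$-convergent to $p$ with $d(w_j,p)\to r$ if and only if it converges weakly in $H$ to $(\cos r)p$. In this case, the set $F$ in~\eqref{eq:eps} equals $\{p\}$.
\end{lemma}

\begin{proof}
If a subsequence converges weakly to $\xi\neq0$, then $\xi\in\hat X$ and $\cos d(y,w_j)\to\ip y\xi$ along it. Its asymptotic center is thus $\{\xi/\norm\xi\}$. This proves the ``if'' part.

Conversely, each weak cluster point $\xi$ satisfies $\ip\xi p=\cos r>0$. Hence $\xi/\norm\xi=p$, and so $\xi=(\cos r)p$.

For the last assertion, let $e\perp p$ and $t>0$. The closed convex set $\{y\in X:\ip ye\leq t\ip yp\}$ contains a tail of $\{w_j\}$, so it contains $F$. As $e$ and $t$ are arbitrary, $F\subset\{p\}$. Lemma~\ref{lem:delta} gives $p\in F$.
\end{proof}

\begin{lemma}\label{lem:arcs}
Let $u\in X$ and $0<r<\pi/2$. Let $\{v_k\}$ be a weakly null sequence of unit vectors orthogonal to $u$. Suppose that $u+(\tan r)v\in\hat X$ for every unit vector $v$ that is a nonnegative combination of two of the $v_k$. Then $\gamma(X)\geq r$.
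\end{lemma}

\begin{proof}
After passing to a subsequence, we may assume that for $m\geq2$ the orthogonal projection of $v_m$ onto the span of $v_1,\dots,v_{m-1}$ has norm at most $2^{-m}$.

Divide the shorter great circle arc from $v_k$ to $v_{k+1}$ into $2^k$ equal pieces, of length $h_k\leq\pi2^{-k}$. List the division points of all these arcs in order as $\omega_1,\omega_2,\dots$. A point of the $k$th arc has the form $sv_k+tv_{k+1}$ with $s,t\geq0$. Since $|\ip{v_k}{v_{k+1}}|\leq1/4$, we have $s+t\leq2$. Hence $\{\omega_j\}$ is weakly null. The points
\[
 w_j=(\cos r)u+(\sin r)\omega_j
\]
belong to $X$, and $\rad\{w_j\}=r$ by Lemma~\ref{lem:weak}.

Suppose that $\omega_j$ and $\omega_{j+1}$ lie on the $k$th arc, and put $e=\omega_j-\omega_{j+1}$. Then:
\begin{itemize}
\item $\ip{\omega_j}e=1-\cos h_k\leq h_k^2/2$;
\item $\ip{\omega_m}e\leq0$ for every later division point $\omega_m$ of this arc, including $v_{k+1}$;
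\item $\ip{v_i}e\leq2^{-i}h_k$ for all $i\geq k+2$.
\end{itemize}
It follows that $\ip{\omega_m}e\leq\pi^24^{-k}$ for all $m\geq j$. Therefore the inequality
\[
 \ip y{w_j-w_{j+1}}\leq\frac{\pi^24^{-k}}{\cos r}\ip yu
\]
holds for $y=w_m$ with $m\geq j$. It defines a closed convex subset of $X$, so it holds on $K_j$. Thus $\varepsilon_j\leq\pi^24^{-k}/\cos r$. There are $2^k$ such indices $j$ for each $k$, so $\sum_j\varepsilon_j<\infty$.
\end{proof}

The following is our second main result. We use the convention $\tan(\pi/2)=\infty$.

\begin{theorem}\label{thm:sphere}
If $X$ is a nonempty admissible closed convex subset of a Hilbert sphere, then
\[
 \frac1{\sqrt2}\tan\chi(X)\leq\tan\gamma(X)\leq\tan\chi(X).
\]
\end{theorem}

\begin{proof}
The upper bound is part of Lemma~\ref{lem:asc}. For the lower bound, let $r\in\,]0,\pi/2[$ satisfy $\sqrt2\tan r<\tan\chi(X)$. We show that $\gamma(X)\geq r$. Choose $R$ and $\rho\in\,]0,\chi(X)[$ with $\sqrt2\tan r<R<\tan\rho$.

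Take any $p_1\in X$. Given $p_1,\dots,p_n$, let $Q_n$ be the set of unit vectors in the convex cone that they generate. This is a compact subset of $X$. Since $\rho<\chi(X)$, there is $p_{n+1}\in X$ with $d(p_{n+1},Q_n)>\rho$.

Let a subsequence $\{p_{n_k}\}$ converge weakly to $\xi\in\hat X$. If $\xi=0$, let $u$ be any point of $X$; then $d(p_{n_k},u)\to\pi/2$. If $\xi\neq0$, put $u=\xi/\norm\xi$. Mazur's lemma then gives $d(u,Q_n)\to0$, and so $\lim_kd(p_{n_k},u)\geq\rho$.

In either case, after discarding finitely many terms, we can write
\[
 p_{n_k}=(\cos\rho_k)u+(\sin\rho_k)v_k,\qquad\tan\rho_k\geq R,
\]
where the $v_k$ are unit vectors orthogonal to $u$ and $\rho_k=d(p_{n_k},u)$. The vectors $(\sin\rho_k)v_k$ converge weakly to $\xi-\ip\xi uu=0$, so $\{v_k\}$ is weakly null. The convexity of $\hat X$ gives $u+Rv_k\in\hat X$.

Choose $\zeta\in\,]0,1[$ with $\sqrt{2/(1-\zeta)}\,\tan r\leq R$. Passing to a subsequence, we may assume that $|\ip{v_k}{v_m}|\leq\zeta$ for $k\neq m$. If $v=sv_k+tv_m$ is a unit vector with $s,t\geq0$ and $k\neq m$, then
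\[
 1\geq(1-\zeta)(s^2+t^2)\geq\frac{1-\zeta}2(s+t)^2.
\]
Hence $(s+t)\tan r\leq R$. Thus $u+(\tan r)v$ is a convex combination of $u$, $u+Rv_k$, and $u+Rv_m$, and it belongs to $\hat X$. Lemma~\ref{lem:arcs} yields $\gamma(X)\geq r$.
\end{proof}

Our third main result shows that both constants are best possible and that every ratio between them occurs.

\begin{theorem}\label{thm:sharp}
Let $H$ be the orthogonal sum $\R u\oplus\ell^2$, where $\norm u=1$. For $R>0$ and $1\leq\nu\leq2$, put
\[
 X=\left\{\frac{u+t}{\norm{u+t}}:t\in\ell^2,\ t_k\geq0\text{ for all }k,\ \sum_kt_k^\nu\leq R^\nu\right\}.
\]
Then $X$ is an admissible closed convex subset of $S_H$, and
\[
 \tan\chi(X)=R,\qquad\tan\gamma(X)=2^{1/2-1/\nu}R.
\]
\end{theorem}

\begin{proof}
The vectors $t$ in the definition form a closed convex set on which $\norm t\leq R$. Hence $X$ is closed and convex, and it lies in the ball of radius $\arctan R$ about $u$. It is admissible because all inner products of its points are at least $1/(1+R^2)$.

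Let $\{e_k\}$ be the standard basis of $\ell^2$. By Lemma~\ref{lem:weak}, the points $(u+Re_k)/\sqrt{1+R^2}$ are $\Delta$-convergent to $u$. So~\eqref{eq:chi} gives $\tan\chi(X)=R$. A unit vector supported on two coordinates has $\ell^\nu$-norm at most $2^{1/\nu-1/2}$. Lemma~\ref{lem:arcs}, with $v_k=e_k$, therefore gives $\tan\gamma(X)\geq2^{1/2-1/\nu}R$.

For the reverse inequality, let $w_j=(u+t^j)/\norm{u+t^j}$ be almost self-contracted. Denote its asymptotic radius by $r$ and its $\Delta$-limit by $p=(u+t)/\norm{u+t}$. By Lemmas~\ref{lem:asc} and~\ref{lem:weak}, $\norm{w_{j+1}-w_j}\to0$ and $w_j\to(\cos r)p$ weakly. Since $u+t^j=w_j/\ip{w_j}u$, it follows that
\[
 \norm{t^{j+1}-t^j}\to0,\qquad t^j\to t\text{ weakly},\qquad\norm{u+t^j}\to\frac{\norm{u+t}}{\cos r}.
\]
Consequently, $\norm{t^j-t}\to\sigma:=\norm{u+t}\tan r\geq\tan r$.

Let $s^j$ be the coordinatewise positive part of $t^j-t$. The negative part is dominated by $t$ and tends to $0$ in each coordinate, so it tends to $0$ in norm. Thus
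\[
 \norm{s^j}\to\sigma,\qquad\norm{s^{j+1}-s^j}\to0,\qquad\sum_k(s^j_k)^\nu\leq R^\nu,
\]
and each coordinate of $s^j$ tends to $0$.

Put $M_j=\max_ks^j_k$. We claim that $\liminf_jM_j\leq2^{-1/\nu}R$. If not, there are numbers $M>M'>2^{-1/\nu}R$ such that $M_j\geq M$ for all large $j$. At most one coordinate of each $s^j$ can exceed $M'$. Once $\norm{s^{j+1}-s^j}<M-M'$, the largest coordinates of $s^j$ and $s^{j+1}$ must therefore have the same index. Some fixed coordinate then stays at least $M$, a contradiction.

Since $\norm{s^j}^2\leq M_j^{2-\nu}R^\nu$, the claim gives $\tan^2r\leq\sigma^2\leq2^{1-2/\nu}R^2$.
\end{proof}

The next corollary settles when~\cite[Corollary~4.2]{KK} can be improved to convergence in the metric.

\begin{corollary}\label{cor:sphere}
Let $X$ be a nonempty admissible closed convex subset of a Hilbert sphere, and fix parameters satisfying~\eqref{eq:par}. Then $\{x_n\}$ converges for every $x_1$ and every $f\in\Gamma_0(X)$ having a minimizer if and only if $X$ is compact.

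Moreover, if $r\in\,]0,\pi/2[$ and $\sqrt2\tan r<\tan\chi(X)$, then there are $x_1\in X$ and a Lipschitz convex function on $X$ with exactly one minimizer $u$ such that $d(x_n,u)\geq r$ and $d(z_n,u)\geq r$ for all $n$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sphere}, $\gamma(X)=0$ if and only if $X$ is compact. So Theorem~\ref{thm:gap} gives the equivalence. Under the last hypothesis, $r<\gamma(X)$ and Theorem~\ref{thm:gap}~(ii) applies. The function constructed there has minimizer set $F$, which is a singleton by Lemmas~\ref{lem:asc} and~\ref{lem:weak}.
\end{proof}

\section{Results for a positive curvature bound $\kappa$}\label{sec:kappa}

Let $\kappa>0$, and let $(X,d)$ be a nonempty complete $\CAT(\kappa)$ space all of whose distances are less than $\pi/(2\sqrt\kappa)$. Then $(X,\sqrt\kappa\,d)$ is an admissible complete $\CAT(1)$ space. The algorithm in~\cite[Corollary~6.1]{KK} is~\eqref{eq:mann} for this rescaled metric. Theorem~\ref{thm:gap} thus gives the following.

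\begin{corollary}
For this algorithm and all parameters satisfying~\eqref{eq:par}, the supremum of $\lim_nd(x_n,x_\infty)$ over $x_1\in X$ and all $f\in\Gamma_0(X)$ having a minimizer equals $\gamma(X,\sqrt\kappa\,d)/\sqrt\kappa$.
\end{corollary}

\section*{Concluding remarks}

The lower bound in Theorem~\ref{thm:sphere} does not extend to all admissible complete $\CAT(1)$ spaces. Glue countably many segments of length $1/2$ at a common endpoint $o$. The resulting tree has $\chi=1/2$. A sequence whose steps tend to $0$ either stays eventually in one segment or has a subsequence converging to $o$. In both cases it has a convergent subsequence, so Lemma~\ref{lem:asc} gives $\gamma=0$.

Kimura and Kohsaka~\cite{KK} leave open how their resolvent is related to the classical one, whose perturbation is $d^2/2$. The latter is well defined when the diameter of $X$ is less than $\pi/2$; see~\cite{OP}. Our arguments use the resolvent only through Lemma~\ref{lem:res}. The proof of that lemma also works with $\Phi(c)=(\arccos c)^2/2$, and it then gives $\mu\in[4/\pi^2,1]$. Propositions~\ref{prop:upper} and~\ref{prop:lower} therefore hold unchanged for the classical resolvent on such spaces. In this sense the same invariant $\gamma(X)$ governs both algorithms.

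\end{document}
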